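# Distributed Covariance Matrix Estimation with Overlapping Features: Degrees Replace Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Several agents observe subsets of the $d$ coordinates of i.i.d. sub-Gaussian samples, and each sends one message to a server that estimates the covariance matrix. For disjoint subsets, error $\varepsilon$ in operator norm is known to cost about $d^2/\varepsilon^2$ bits. We ask what happens when the subsets overlap. Join two features if no agent sees both, and let $\Delta$ be the maximum degree of this graph. If a few agents together see all features and $\varepsilon$ is small enough, we prove that the cost is $\Delta^2/\varepsilon^2$ up to logarithmic factors in $d$, however many entries are unobserved. We also determine the rate in Frobenius norm. As a consequence, additional agents who send a vanishing fraction of the bits, and whose data have a law that does not depend on the unknown parameters, can reduce the cost by a factor of nearly $d$.

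## 1. Introduction

The covariance matrix $\mathbf C$ of a centered random vector $\mathbf Z\in\mathbb R^d$ is usually estimated from i.i.d. samples by

$$\widetilde{\mathbf C}=\frac1m\sum_{t=1}^m\mathbf Z^{(t)}\mathbf Z^{(t)\top}.$$

When the features are stored by different agents, an entry of $\widetilde{\mathbf C}$ can be computed locally only if one agent holds both of its features.

Rahmani et al. (2024) quantified this obstacle for two agents with disjoint sets of $d_1$ and $d_2$ features. Given enough samples, the error on the locally computable blocks decays exponentially in the number of bits. The cross-covariance block needs $\Omega(d_1d_2/\varepsilon^2)$ bits for error $\varepsilon$, and it is estimated by sending quantized samples of every feature.

In many systems the feature sets overlap. A laboratory, a clinic and an insurer may each record some of the attributes that the others record. Only some pairs of features are then *hidden*, meaning that no agent sees both. Two questions arise. (1) Since $d_1d_2$ counts the hidden pairs in the disjoint case, must one pay for every hidden pair in general? (2) Must every feature that belongs to a hidden pair be transmitted separately?

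Both answers are negative. The cost is governed by the degrees in the graph of hidden pairs. It is attained by adding many features together, each with its samples in a different order.

**Prior works:** Hadar et al. (2019) determined the cost of estimating one correlation. The closest results to ours are those of Rahmani et al. (2024) and the sequel by Rahmani et al. (2025). The sequel shows that an agent with $d_k$ features needs about $dd_k/\varepsilon^2$ bits, for any number of agents. Tan & Han (2026) study sparse cross-covariances, where the cost is still at least linear in the dimension. All of these works assume disjoint feature sets.

Direct-sum theorems say that independent tasks must be paid for separately in several related models (Chakrabarti et al., 2001; Garg et al., 2014). On the other hand, overlapping inputs permit unexpected simultaneous protocols for some Boolean functions (Babai et al., 2003). Dasarathy et al. (2015) recover a covariance from sums of features when the matrix is sparse. Here the matrix is arbitrary.

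Our scheme draws on earlier ideas. Multiplying sums and cancelling the cross terms is familiar from fast matrix multiplication (Pan, 1978). The arrangement of samples is inspired by coded caching (Maddah-Ali & Niesen, 2014) and its connection with induced matchings (Shanmugam et al., 2017). One construction uses the convexity argument of Behrend (1946), as do matching vector codes (Dvir et al., 2011). Another uses the designs of Nisan & Wigderson (1994). The lower bound uses strong data processing, following Hadar et al. (2019) and Rahmani et al. (2024).

**Our contributions:**

- We prove lower bounds for every overlap pattern, in terms of the degrees of the graph of hidden pairs.
- We give a coded scheme that matches these bounds up to powers of $\log d$ when a few agents cover the features. This is the main result. It requires a budget that is quasi-polynomial in $d$. A polynomial budget suffices at the price of a factor $d^\gamma$, for any $\gamma>0$.
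- We show that the gain cannot be obtained by telling the server the true values of all visible entries. For a $\Delta$-regular bipartite graph, that leaves a cost of $\Omega(d\Delta/\varepsilon^2)$, against $\widetilde O(\Delta^2/\varepsilon^2)$ for our scheme.

Sections 2 and 3 set up the problem, Section 4 states the results, and Section 5 collects tools. Section 6 proves the lower bound, Section 7 presents the scheme, and Section 8 concludes. The error analysis of the scheme is in the appendices.

## 2. Notations

Vectors and matrices are bold, and $\circ$ is the entrywise product. The matrix $\mathbf J_{ij}$ has ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. For a graph $H$, the matrix $\mathbf M_H$ keeps the entries of $\mathbf M$ on the edges of $H$ and sets the others to zero.

We write $\log$ for $\log_2$ and measure information in nats. The letter $c$ denotes a universal constant that may change between occurrences, and $c_\gamma$ depends only on $\gamma$. A tilde on $O$ or $\Theta$ hides powers of $\log d$ only.

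## 3. Problem Formulation

Let $\mathcal P$ be the class of centered $\sigma$-sub-Gaussian distributions on $\mathbb R^d$, and let $\mathbf Z^{(1)},\dots,\mathbf Z^{(m)}$ be i.i.d. from $P\in\mathcal P$. There are $K$ agents. Agent $k$ sees the coordinates in a known set $S_k$ of every sample, and $\bigcup_kS_k=[d]$.

Each agent sends one message of $B_k$ bits, where the designer may choose any allocation with $\sum_kB_k\le B$. The server outputs a positive semidefinite matrix $\widehat{\mathbf C}$. For $\mathsf{dist}\in\{\mathsf{op},\mathsf F\}$, the minimax error is

$$\mathcal M_{\mathsf{dist}}=\inf_{\text{schemes}}\ \sup_{P\in\mathcal P}\ \mathbb E\|\widehat{\mathbf C}-\mathbf C\|_{\mathsf{dist}}.$$

Encoders may be randomized. Our lower bounds allow shared randomness, and our scheme uses only private randomness.

A pair $(i,j)$, possibly with $i=j$, is *visible* if some $S_k$ contains both features. The remaining pairs form the **hidden graph** $G=([d],E)$, and we assume $E\neq\emptyset$. Put

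$$\Delta=\max_i\deg(i),\qquad \Gamma=\Big(\sum_i\deg(i)^2\Big)^{1/2}.$$

Let $\kappa$ be the least number of agents who together see all non-isolated vertices of $G$. We fix such a set of agents and call them the *covering agents*.

In the model of Rahmani et al. (2024), $G$ is complete bipartite, $\kappa=2$, $\Delta=\max\{d_1,d_2\}$ and $\Gamma^2=d_1d_2d$. Adding further agents deletes edges from $G$ and leaves $\kappa=2$.

## 4. Main Results

### 4.1. The Lower Bound

**Theorem 4.1.** *For every overlap pattern and every $m$,*

$$\mathcal M_{\mathsf{op}}\ge\frac{\sigma^2}{64}\min\left\{1,\ \frac1{\sqrt B}\max\left\{\Delta,\sqrt{\frac{\kappa}{1+\ln d}}\right\}\right\}.$$

*If $B\ge\Delta^3$, then also*

$$\mathcal M_{\mathsf F}\ge\frac{\sigma^2}{128}\cdot\frac{\Gamma}{\sqrt B}.$$

The proof, in Section 6.1, considers one feature and its neighbors in $G$. Once all other features are revealed, the agents form two coalitions with disjoint data. This argument lets each star of $G$ use the entire budget, so one might expect it to be loose. Theorem 4.3 shows that the same bits can serve all stars at once.

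*Remark 4.2.* For every $\kappa\ge2$ and $\Delta\ge1$, some pattern has $\mathcal M_{\mathsf{op}}\ge\frac{\sigma^2}{64}\min\{1,\Delta\sqrt{\kappa/B}\}$ (see Section 6.1). Thus the factor $\kappa$ in the next theorem cannot be removed.

### 4.2. The Achievable Scheme

The covering agents send sums of data values. For a hidden pair $vw$, the server multiplies a sum containing $Z_v^{(t)}$ by a sum containing $Z_w^{(t)}$, and adds over $t$. We arrange the sums so that every unwanted term involves a visible pair. An agent who sees that pair can compute its total contribution, so each agent needs to send only one correction per hidden pair.

**Theorem 4.3.** *Let $m\ge d\log^3d$. For each row of the table below, if $B\ge B_0$ then*

$$\mathcal M_{\mathsf{op}}\le c\sigma^2\left(\sqrt{\frac{d+\Delta\log d}{m}}+\Delta\log d\,\sqrt{\frac{\rho\kappa}{B}}\right),$$

$$\mathcal M_{\mathsf F}\le c\sigma^2\left(\frac d{\sqrt m}+\Gamma\log d\,\sqrt{\frac{\rho\kappa}{B}}\right).$$

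| | Scope | $\rho$ | $B_0$ |
|---|---|---|---|
| (a) | every $G$ | $16$ | $2^{\,c\log^3(2\Delta)\,\log d\,\log\log(4d)}$ |
| (b) | every $G$ and $\gamma\in(0,1)$ | $32d^\gamma$ | $d^{c_\gamma}$ |
| (c) | $\Delta=1$ | $c\log^5d$ | $(Kd^{3/2}+d^2)\log^c(2d)$ |

*The non-covering agents send $O\big((K|E|\log(2\Delta)+d^2)\log B\big)$ bits in total.*

For $m\ge d$, errors of order $\sigma^2\sqrt{d/m}$ and $\sigma^2d/\sqrt m$ are unavoidable in the two norms even without communication constraints. These classical bounds are the sample terms in Theorem 4.1 of Rahmani et al. (2024). Combining them with our two theorems gives the following.

**Corollary 4.4 (Tightness).** *Assume the conditions of row (a). If either $\kappa$ or $\Delta$ is polylogarithmic in $d$, then*

$$\mathcal M_{\mathsf{op}}=\sigma^2\,\widetilde\Theta\big(\sqrt{d/m}+\Delta\sqrt{\kappa/B}\big).$$

*If $\kappa$ is polylogarithmic in $d$, then*

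$$\mathcal M_{\mathsf F}=\sigma^2\,\widetilde\Theta\big(d/\sqrt m+\Gamma/\sqrt B\big).$$

*Example 4.5 (Many correlations for the price of one).* Let the features be $x_a,y_a$ for $a\in\{0,1\}^\ell$. Agent 1 sees all $x_a$, and Agent 2 sees all $y_a$. Add $2\ell$ helpers, where helper $(j,b)$ sees $\{x_a:a_j=b\}\cup\{y_a:a_j\ne b\}$. The hidden graph is the perfect matching $\{x_ay_a\}$.

Take $\sigma=1$ and enough samples. By row (c), error $\varepsilon$ in operator norm costs $\widetilde O(\varepsilon^{-2}+d^2)$ bits, of which the helpers send $O(d^2\log B)$.

Without the helpers, the cost is $\Omega(d/\varepsilon^2)$ for small $\varepsilon$, by Proposition 6.3. In the family of distributions that proves this bound, only the correlations between $x_a$ and $y_a$ vary. Each helper therefore observes white Gaussian noise with a fixed law.

## 5. Preliminaries

By scaling, we take $\sigma=1$ from now on.

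### 5.1. Sub-Gaussian Random Vectors

Membership in $\mathcal P$ means that $\mathbb E\exp\langle\mathbf u,\mathbf Z\rangle\le\exp(\|\mathbf u\|^2/2)$ for all $\mathbf u$. It implies $\mathbf 0\preceq\mathbf C\preceq\mathbf I$ and $\mathbb E\langle\mathbf u,\mathbf Z\rangle^4\le16\|\mathbf u\|^4$. For $m\ge d$, Proposition C.2 of Rahmani et al. (2024) gives

$$\mathbb E\|\widetilde{\mathbf C}-\mathbf C\|_{\mathsf{op}}\le c\sqrt{d/m}.\tag{1}$$

**Lemma 5.1** (Tropp, 2016, Theorem I)**.** *For independent centered symmetric $d\times d$ random matrices $\mathbf X_t$, with $d\ge 2$,*

$$\mathbb E\Big\|\sum_t\mathbf X_t\Big\|_{\mathsf{op}}\le c\sqrt{\log d}\,\Big\|\sum_t\mathbb E\mathbf X_t^2\Big\|_{\mathsf{op}}^{1/2}+c\log d\,\Big(\mathbb E\max_t\|\mathbf X_t\|_{\mathsf{op}}^2\Big)^{1/2}.$$

The next lemma adapts the masked covariance bound of Chen et al. (2012) to masks that vary with the sample. It is proved in Appendix A.

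**Lemma 5.2.** *Let $H$ be a graph on $[d]$ of maximum degree at most $D\le d$, and let $N\ge d\log^3d$. Let $\mathbf A_1,\dots,\mathbf A_N$ be fixed symmetric matrices with entries in $[0,4]$ that vanish outside the edges of $H$. Then*

$$\mathbb E\Big\|\frac1N\sum_{t=1}^N\mathbf A_t\circ(\mathbf Z^{(t)}\mathbf Z^{(t)\top}-\mathbf C)\Big\|_{\mathsf{op}}\le c\sqrt{\frac{D\log d}{N}}.$$

### 5.2. Fractional Covers

**Lemma 5.3** (Lovász, 1975)**.** *If weights $w_k\ge0$ satisfy $\sum_{k:\,i\in S_k}w_k\ge1$ for every non-isolated vertex $i$, then $\kappa\le(1+\ln d)\sum_kw_k$.*

### 5.3. Strong Data Processing Inequality

**Lemma 5.4** (see Rahmani et al., 2024, Section 5.3)**.** *Let $\mathbf X,\mathbf Y\in\mathbb R^m$ consist of i.i.d. jointly Gaussian pairs with correlation $r$. If $M-\mathbf X-\mathbf Y$ is a Markov chain, then $I(M;\mathbf Y)\le r^2I(M;\mathbf X)$.*

## 6. Proof of the Lower Bound

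### 6.1. Proof of Theorem 4.1

Fix a scheme. Let $Q_{\mathbf C}$ be the law of everything the server sees when the samples are $\mathcal N(\mathbf 0,\mathbf C)$. For $A\subseteq[d]$, let $B(A)$ be the total budget of the agents who see some feature in $A$.

**Lemma 6.1.** *Suppose that no agent sees both a feature in $A$ and a feature in $A'$, and let $\mathbf C\succeq\mathbf I/4$. There are numbers $I_i\ge0$ with $\sum_{i\in A}I_i\le B(A)$ such that*

$$\mathrm{KL}(Q_{\mathbf C+\tau\mathbf J_{ij}}\,\|\,Q_{\mathbf C})\le16\tau^2I_i\qquad(i\in A,\ j\in A',\ |\tau|\le1/8).$$

*Proof.* As in Hadar et al. (2019), we split off a common Gaussian part. Write each sample as $\mathbf U+\frac12\mathbf V$, where $\mathbf U\sim\mathcal N(\mathbf 0,\mathbf C-\mathbf I/4)$ and $\mathbf V\sim\mathcal N(\mathbf 0,\mathbf I+4\tau\mathbf J_{ij})$ are independent. Let $\mathbf V_l\in\mathbb R^m$ collect coordinate $l$ of $\mathbf V$ over the samples. Let $T$ consist of all copies of $\mathbf U$, all coins, and all $\mathbf V_l$ with $l\notin A\cup A'$.

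The tuple $M$ of messages from the agents who see a feature in $A$ is a function of $(T,\mathbf V_A)$. All other messages are functions of $(T,\mathbf V_{A'})$. The laws of these two pairs do not depend on $(\tau,i,j)$. At $\tau=0$, the variables $M$ and $\mathbf V_{A'}$ are independent given $T$. Data processing and Lemma 5.4 therefore give

$$\mathrm{KL}(Q_{\mathbf C+\tau\mathbf J_{ij}}\|Q_{\mathbf C})\le I(M;\mathbf V_{A'}\mid T)=I(M;\mathbf V_j\mid T)\le16\tau^2I(M;\mathbf V_i\mid T).$$

Set $I_i=I(M;\mathbf V_i\mid T)$. The vectors $\mathbf V_i$, $i\in A$, are independent given $T$. Hence $\sum_iI_i\le I(M;\mathbf V_A\mid T)\le B(A)$. ∎

We combine this with a form of Assouad's lemma.

**Lemma 6.2.** *Partition a set of edges into groups, and let $\delta_e>0$ be constant on each group. For a sign vector $\theta$, put $\mathbf C_\theta=\mathbf I/2+\sum_e\theta_e\delta_e\mathbf J_e$, and let $\theta^e$ be $\theta$ with sign $e$ reversed. Suppose that, for every $\theta$ and every group $F$,*

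$$\|\mathbf C_\theta-\mathbf I/2\|_{\mathsf{op}}\le\tfrac14,\qquad\sum_{e\in F}\mathrm{KL}(Q_{\mathbf C_{\theta^e}}\|Q_{\mathbf C_\theta})\le|F|/2.\tag{2}$$

*Then every $\mathcal N(\mathbf 0,\mathbf C_\theta)$ lies in $\mathcal P$, and for some $\theta$,*

$$\mathbb E\Big(\sum_e(\widehat C_e-C_{\theta,e})^2\Big)^{1/2}\ge\frac14\Big(\sum_e\delta_e^2\Big)^{1/2}.$$

*Proof.* Membership follows from $\mathbf 0\preceq\mathbf C_\theta\preceq\mathbf I$. Draw $\theta$ uniformly and guess $\theta_e$ by the sign of $\widehat C_e$. The guess is wrong with probability at least $\frac12\big(1-\mathbb E_\theta\mathrm{TV}(Q_{\mathbf C_{\theta^e}},Q_{\mathbf C_\theta})\big)$. By the inequalities of Pinsker and Jensen, the average of this quantity over each group is at least $1/4$.

Let $\Lambda=\sum_e\delta_e^2$, and let $X$ be the same sum restricted to wrong guesses. The squared error is at least $X$, and $X\le\Lambda$. Thus $\mathbb E\sqrt X\ge\mathbb EX/\sqrt\Lambda\ge\sqrt\Lambda/4$. ∎

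*Proof of Theorem 4.1.* Let $A$ be a nonempty set of neighbors of a vertex $j$, and consider the group $F=\{ij:i\in A\}$ with common value $\delta\le1/16$. Lemma 6.1, with $A'=\{j\}$ and $\tau=\pm2\delta$, bounds the sum in (2) by $64\delta^2B(A)$. The second condition of (2) therefore holds whenever

$$\delta\le\tfrac1{16}\sqrt{|A|/B(A)}.\tag{3}$$

**Operator norm.** Use this single group, with $\delta=\frac1{16}\min\{|A|^{-1/2},\sqrt{|A|/B(A)}\}$. Then $\|\mathbf C_\theta-\mathbf I/2\|_{\mathsf{op}}=\delta\sqrt{|A|}\le1/16$. The operator norm dominates the norm of column $j$, so

$$\sup_P\mathbb E\|\widehat{\mathbf C}-\mathbf C\|_{\mathsf{op}}\ge\frac1{64}\min\Big\{1,\frac{|A|}{\sqrt{B(A)}}\Big\}.\tag{4}$$

A neighborhood of size $\Delta$ gives the first term of the theorem. For the second, let $b$ be the minimum of $B(\{i\})$ over non-isolated vertices. If $b>0$, Lemma 5.3 applies to the weights $B_k/b$. In every case $b\le B(1+\ln d)/\kappa$. Apply (4) to a minimizing singleton.

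**Frobenius norm.** Assign each edge to one of its endpoints, and let $a_j$ be the number assigned to $j$. A uniformly random assignment has $\mathbb Ea_j^2\ge\deg(j)^2/4$, so we can fix one with $\sum_ja_j^2\ge\Gamma^2/4$.

The edges assigned to $j$ form a group with $\delta=\frac1{16}\sqrt{a_j/B}$, which satisfies (3). Every absolute row sum of $\mathbf C_\theta-\mathbf I/2$ is at most $\frac1{16}\sqrt{\Delta^3/B}\le\frac1{16}$. Finally, $\sum_e\delta_e^2\ge\Gamma^2/(1024B)$, and Lemma 6.2 gives the claim. ∎

*Proof of Remark 4.2.* Take $2\kappa$ blocks of $\Delta$ features and match the blocks in pairs. Introduce one agent for every two distinct blocks that are not matched. This pattern has the required $\kappa$ and $\Delta$. Each agent sees two blocks, so some block $A$ has $B(A)\le B/\kappa$. Apply (4) with $j$ in its partner block. ∎

### 6.2. Comparison with a Server That Knows the Visible Entries

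An obvious use of additional agents is to report the covariance entries that they see. Even perfect reports of this kind fall far short of Theorem 4.3.

**Proposition 6.3.** *Let two agents hold disjoint halves $S_1,S_2$ of the features, and let $H$ be a $\Delta$-regular bipartite graph between the halves. Suppose that there are no other agents, but the server knows every entry of $\mathbf C$ outside $H$ exactly. If $B\ge d\Delta^2$, the minimax error in operator norm is at least $\frac1{64}\sqrt{d\Delta/B}$.*

*Proof.* Use the $d\Delta/2$ edges of $H$ as one group, with $\delta=\frac1{16}\sqrt{d/B}$. The known entries do not depend on $\theta$, and $\|\mathbf C_\theta-\mathbf I/2\|_{\mathsf{op}}\le\Delta\delta\le1/16$. Lemma 6.1, with $A=S_1$ and $A'=S_2$, bounds the sum in (2) by $64\delta^2\Delta B=d\Delta/4$. Lemma 6.2 and $\|\cdot\|_{\mathsf{op}}\ge\|\cdot\|_{\mathsf F}/\sqrt d$ give an error of at least $\delta\sqrt\Delta/4$. ∎

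If the pairs outside $H$ are instead seen by actual agents, Theorem 4.3(a) gives error $O(\Delta\log d/\sqrt B)$ for large $B$ and $m$.

## 7. Statement of the Achievable Scheme and Proof of Theorem 4.3

**Scheduling the samples.** The following object specifies which data values are added together.

**Definition 7.1.** Let $H$ be a graph without isolated vertices. A *schedule* of length $n$ and integer rate $R$ consists of a set $\Xi$ of $n$ positions, a set $\Omega$ of $Rn$ slots, and injections

$$\phi_v:\Xi_v\to\Omega,\qquad\Xi_v\subseteq\Xi,\quad|\Xi_v|\ge3n/4,$$

one for each vertex $v$. We say that $v$ *uses* the slots in the image of $\phi_v$. We require the following *isolation property*:

> Let $vw$ and $ij$ be edges, and let $\xi\in\Xi_v\cap\Xi_w$. If $i$ uses $\phi_v(\xi)$ and $j$ uses $\phi_w(\xi)$, then $i=v$ and $j=w$.

Unused slots may be added freely. Disjoint copies of a schedule form a longer schedule of the same rate. Sending all $d$ features separately has rate $d$. The key fact is that a rate proportional to the degree is enough.

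**Lemma 7.2.** *Let $H$ have at most $d$ vertices and maximum degree at most $D\le d$. It has a schedule with:*

- *(a) rate at most $16D$ and length at most $2^{c\log^3(2D)\log d\log\log(4d)}$;*
- *(b) rate at most $32d^\gamma D$ and length at most $d^{c_\gamma}$, for any $\gamma\in(0,1)$;*
- *(c) rate at most $c\log^5d$ and length at most $cd^{3/2}\log^3d$, if $D=1$.*

*Proof.* **Part (c).** Put $q=4\lceil\log d\rceil^2$, $p=\lceil\log d/\log q\rceil$ and $r=pq^2$. Then $d\le q^p\le qd$ and $p\le\sqrt q$. Give the edges $e=x_ey_e$ distinct labels $\mathbf g_e\in\{0,\dots,q-1\}^p$. Let $\Xi_v=\Xi=[pq]^p$ for all $v$, and define

$$\phi_{x_e}(\xi)=\big(0,\ \xi,\ 2\langle\mathbf g_e,\xi\rangle\big),\qquad\phi_{y_e}(\xi)=\big(1,\ \xi+\mathbf g_e,\ 2\langle\mathbf g_e,\xi\rangle+\|\mathbf g_e\|^2\big),$$

with values in $\{0,1\}\times[(p+1)q]^p\times\mathbb Z_r$. The length is $n=(pq)^p\le(qd)^{3/2}$, and there are at most $6rn$ slots.

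The first coordinate keeps the $x$- and $y$-vertices apart. Suppose that $x_f$ uses $\phi_{x_e}(\xi)$ and $y_f$ uses $\phi_{y_e}(\xi)$. They must do so with positions $\xi$ and $\xi+\mathbf g_e-\mathbf g_f$, respectively. Hence, modulo $r$,

$$2\langle\mathbf g_f,\xi\rangle\equiv2\langle\mathbf g_e,\xi\rangle,\qquad2\langle\mathbf g_f,\xi+\mathbf g_e\rangle-\|\mathbf g_f\|^2\equiv2\langle\mathbf g_e,\xi\rangle+\|\mathbf g_e\|^2.$$

Subtracting gives $\|\mathbf g_e-\mathbf g_f\|^2\equiv0$. This integer is smaller than $r$, so $f=e$.

**A criterion for general graphs.** Suppose that a finite set $\Xi$ carries, for each vertex $u$, a function $f_u:\Xi\to[0,\infty)$ and a map $\pi_u:\Xi\to\Xi$ such that:

1. $f_u(\pi_u\xi)=0$ for all $\xi$;
2. $|f_u(\pi_v\xi)-f_u(\xi)|\le1$ for all $\xi$ and all $v\ne u$;
3. $f_u\le3$ on at most a fraction $1/(4D)$ of $\Xi$;
4. every fiber of $\pi_u$ has at most $R$ elements.

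Define

$$\Xi_v=\{\xi:f_u(\xi)>3\text{ for every neighbor }u\text{ of }v\}.$$

By property 3, $|\Xi_v|\ge3|\Xi|/4$. Let $\Omega=\Xi\times[R]$, and let $\phi_v(\xi)$ consist of $\pi_v\xi$ and the index of $\xi$ in its fiber. This map is injective.

To check isolation, take $v,w,i,j,\xi$ as in Definition 7.1. Since $i$ uses $\phi_v(\xi)$, we have $\pi_v\xi=\pi_i\xi'$ for some $\xi'\in\Xi_i$. As $j$ is a neighbor of $i$, property 2 gives $f_j(\pi_v\xi)>2$. Since $j$ uses $\phi_w(\xi)$, property 1 gives $f_j(\pi_w\xi)=0$.

If $j\notin\{v,w\}$, these two values would differ by at most 2, by property 2. The case $j=v$ contradicts property 1. Hence $j=w$, and by symmetry $i=v$. We have obtained a schedule of length $|\Xi|$ and rate $R$. It remains to construct $f_u$ and $\pi_u$.

**Part (a).** Put $L=\lceil\log(8D)\rceil$, $p=\lceil576L^2\ln d\rceil$ and $a=p/(12L)$. For independent uniform $\mathbf g_u\in\{\pm1\}^p$, Hoeffding's inequality gives

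$$\mathbb P(|\langle\mathbf g_u,\mathbf g_v\rangle|>a)\le2\exp\big(-p/(288L^2)\big)\le2d^{-2}.$$

There are fewer than $d^2/2$ pairs, so we can fix vectors with $|\langle\mathbf g_u,\mathbf g_v\rangle|\le a$ for all $u\ne v$.

Let $\Xi=(\mathbb Z_{2p}^p)^L$, with elements $\xi=(\xi_1,\dots,\xi_L)$. Let $Y=\{0,\dots,p-1\}$ be one half of the cycle $\mathbb Z_{2p}$. Using the cyclic distance, set

$$f_u(\xi)=\frac1a\max_{l\le L}\operatorname{dist}\big(\langle\mathbf g_u,\xi_l\rangle,Y\big).$$

The map $\pi_u$ adds $\mathbf g_u$ to each $\xi_l$ for which $\langle\mathbf g_u,\xi_l\rangle\notin Y$.

Such an addition turns the inner product with $\mathbf g_u$ through half the cycle, and moves every other inner product by at most $a$. This proves properties 1 and 2. A preimage is determined by the set of modified indices, so property 4 holds with $R=2^L\le16D$. For uniform $\xi$, the $L$ inner products with $\mathbf g_u$ are independent and uniform. Therefore

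$$\mathbb P(f_u\le3)\le\Big(\frac{p+6a}{2p}\Big)^L=2^{-L}\Big(1+\frac1{2L}\Big)^L\le\frac1{4D}.$$

The length bound follows from $\log|\Xi|=pL\log(2p)$.

**Part (b).** Let $h$ be the binary entropy function in bits, and choose $\eta\in(0,1/6)$ with $1-h(3\eta)\ge1/(1+\gamma)$. Put

$$L=\lceil\log(4D)+\gamma\log(4d)\rceil,\qquad a=\eta L,\qquad q=\lceil2^{(1+2/\gamma)/\eta}\rceil.$$

Two random functions $[L]\to[q]$ agree in more than $a$ places with probability at most $2^Lq^{-a}\le d^{-2}$. Taking graphs of such functions, we obtain sets $F_u\subseteq[L]\times[q]$ of size $L$ whose pairwise intersections have size at most $a$.

Let $\Xi$ consist of all subsets of $[L]\times[q]$, and define

$$f_u(\xi)=|\xi\cap F_u|/a,\qquad\pi_u\xi=\xi\setminus F_u.$$

Properties 1, 2 and 4 hold with $R=2^L\le32d^\gamma D$. Since $L\ge(1+\gamma)\log(4D)$, the binomial tail bound gives $\mathbb P(f_u\le3)\le2^{-(1-h(3\eta))L}\le1/(4D)$. Finally, $|\Xi|=2^{qL}\le d^{c_\gamma}$. ∎

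**Forming the sums.** Let $H$ be an *induced* subgraph of $G$ with a schedule of length $n$. Put $m'=\min\{m,n\}$ and fill the $n$ positions cyclically with the first $m'$ samples. Let $\mathbf x_i\in\mathbb R^\Xi$ be the resulting values of feature $i$. Let $\mathbf P_i\in\{0,1\}^{\Omega\times\Xi}$ have its ones at $(\phi_i(\xi),\xi)$ for $\xi\in\Xi_i$. For an edge $e=vw$, define

$$\mathbf s=\sum_i\mathbf P_i\mathbf x_i,\qquad\mathbf W_e=\mathbf P_v\mathbf P_w^\top,\qquad\Xi_e=\Xi_v\cap\Xi_w.$$

Here and below, $i$ and $j$ range over the vertices of $H$. Note that $|\Xi_e|\ge n/2$.

Isolation says that $\mathbf P_i^\top\mathbf W_e\mathbf P_j=0$ for every ordered adjacent pair $(i,j)\ne(v,w)$. For $(i,j)=(v,w)$, this matrix is the coordinate projection onto $\Xi_e$. Since $H$ is induced, all non-adjacent pairs are visible. Expanding $\mathbf s^\top\mathbf W_e\mathbf s$ gives the decoding identity

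$$\sum_{\xi\in\Xi_e}x_v(\xi)x_w(\xi)=\mathbf s^\top\mathbf W_e\mathbf s-\sum_{(i,j)\text{ visible}}\mathbf x_i^\top\mathbf P_i^\top\mathbf W_e\mathbf P_j\mathbf x_j.\tag{5}$$

**Quantization.** Assign each vertex of $H$ to a covering agent who sees it. Each covering agent sends its part of $\mathbf s$, rounding every coordinate independently and without bias to one of the two nearest multiples of $d^{-3}$.

Assign each visible ordered pair to an agent who sees it. For each edge $e$, each agent sends its part of the last sum in (5), rounded to the nearest multiple of $1/(Kd^2)$.

**Estimation at the server.** The server evaluates the right side of (5) from the received values and divides by $|\Xi_e|$. These numbers form a symmetric matrix $\widehat{\mathbf H}$ supported on the edges of $H$.

**Lemma 7.3.** *Suppose that $H$ has maximum degree at most $D\le d$, that $m'\ge d\log^3d$, and that $K,d,n\le B$. Then, for every edge $e$ of $H$,*

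$$\mathbb E(\widehat H_e-C_e)^2\le\frac c{m'},\qquad\mathbb E\|\widehat{\mathbf H}-\mathbf C_H\|_{\mathsf{op}}\le c\sqrt{\frac{D\log d}{m'}}.$$

*Outside an event of probability at most $c/(d^3m')$, each partial sum fits in a fixed-length code of $cRn\log d$ bits, and each correction fits in $c\log B$ bits.*

For the operator norm, we apply this procedure once to all of $G$. For the Frobenius norm, we apply it once per dyadic range of degrees. The visible entries of $\widetilde{\mathbf C}$ are sent directly. Appendix B proves Lemma 7.3, and Appendix C completes the proof of Theorem 4.3.

## 8. Conclusion

With overlapping features, the same bits can serve many hidden covariance entries at once. When a few agents cover the features and the budget is large enough, the operator-norm error is governed by the largest degree of the hidden graph. The Frobenius error is governed by the Euclidean norm of the degree sequence.

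Two cases remain open. We do not know the rate for every individual pattern in which both $\kappa$ and $\Delta$ are large. We also do not know whether a polynomial budget allows a polylogarithmic loss for every graph.

## Impact Statement

This work is theoretical. It suggests that attributes already duplicated across databases can be used to save bandwidth. The constants are not optimized for practice, and the scheme offers no privacy guarantee.

## A. Proof of Lemma 5.2

Put $\mathbf Y_t=\mathbf A_t\circ\mathbf Z^{(t)}\mathbf Z^{(t)\top}$, and let $\mathbf a_j$ be row $j$ of $\mathbf A_t$. For a unit vector $\mathbf u$, Cauchy–Schwarz and the fourth-moment bound give

$$\mathbb E\|\mathbf Y_t\mathbf u\|^2=\sum_j\mathbb E\big[Z_j^2\langle\mathbf a_j\circ\mathbf u,\mathbf Z\rangle^2\big]\le16\sum_j\|\mathbf a_j\circ\mathbf u\|^2\le256D.$$

Hence $\mathbb E(\mathbf Y_t-\mathbb E\mathbf Y_t)^2\preceq256D\,\mathbf I$.

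Absolute row sums give $\|\mathbf Y_t\|_{\mathsf{op}}\le4D\|\mathbf Z^{(t)}\|_\infty^2$ and $\|\mathbb E\mathbf Y_t\|_{\mathsf{op}}\le4D$. Sub-Gaussian tails and a union bound give $\mathbb E\max_{t\le N}\|\mathbf Z^{(t)}\|_\infty^4\le c\log^2(dN)$. Lemma 5.1 now bounds the expectation in question by

$$c\sqrt{\frac{D\log d}{N}}+c\,\frac{D\log d\,\log(dN)}N.$$

Since $D\le d$ and $N\ge d\log^3d$, the second term is at most a constant times the first. ∎

## B. Proof of Lemma 7.3

**Statistical error.** Let $\overline{\mathbf H}$ be the estimate without rounding. By (5),

$$\overline{\mathbf H}=\frac1{m'}\sum_{t\le m'}\mathbf A_t\circ\mathbf Z^{(t)}\mathbf Z^{(t)\top}.$$

Here the entry of $\mathbf A_t$ at an edge $e$ is $m'/|\Xi_e|$ times the number of positions in $\Xi_e$ that hold sample $t$. Each sample occupies at most $2n/m'$ positions, so these weights lie in $[0,4]$. Their average over $t$ is 1.

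Thus $\overline H_e$ is unbiased, with variance at most $64/m'$. Lemma 5.2 gives the required operator-norm bound for $\overline{\mathbf H}$.

**Rounding error.** The server obtains $\mathbf s+\boldsymbol\zeta$. Given the data, the coordinates of $\boldsymbol\zeta$ are independent and centered, with variance at most $\kappa d^{-6}\le d^{-5}$.

We have $\|\mathbf W_e\|_{\mathsf{op}}\le1$ and $\|\mathbf W_e\|_{\mathsf F}^2\le n$. The diagonal of $\mathbf W_e$ is zero, because $\phi_v(\xi)=\phi_w(\xi)$ would violate isolation with $(i,j)=(w,v)$. Also $\mathbb E\|\mathbf s\|^2\le d^2n$. Consequently,

$$\mathbb E\big(\boldsymbol\zeta^\top(\mathbf W_e+\mathbf W_e^\top)\mathbf s+\boldsymbol\zeta^\top\mathbf W_e\boldsymbol\zeta\big)^2\le8d^{-5}\,\mathbb E\|\mathbf s\|^2+4d^{-10}n\le12n/d^3.$$

The corrections for one edge have total rounding error at most $d^{-2}$. Dividing by $|\Xi_e|\ge n/2$ and summing the squared errors gives $\mathbb E\|\widehat{\mathbf H}-\overline{\mathbf H}\|_{\mathsf F}^2\le c/n$. As $n\ge m'$, both error bounds follow.

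**Message lengths.** Let $\mathcal G_N$ be the event that $\frac1N\sum_{t\le N}(Z_i^{(t)})^2\le d^2$ for all $i$. Chebyshev's inequality and a union bound give

$$\mathbb P(\mathcal G_N^c)\le\frac{16d}{N(d^2-1)^2}\le\frac c{d^3N}.\tag{6}$$

On $\mathcal G_{m'}$ we have $\|\mathbf x_i\|^2\le2nd^2$, so every partial sum has Euclidean norm at most $d^2\sqrt{2n}$. After rounding and multiplication by $d^3$, it is an integer vector of length $Rn$ with $\ell_1$-norm at most $2d^5Rn$. The number of such vectors is at most

$$2^{Rn}\binom{(2d^5+1)Rn}{Rn}\le\big(6(2d^5+1)\big)^{Rn},$$

so $cRn\log d$ bits suffice. On the same event, every correction has absolute value at most $2nd^4$. It therefore takes at most $cKnd^6$ values and fits in $c\log B$ bits. ∎

## C. Detailed Proof of Theorem 4.3

**Parameters.** Keep the covering agents and one agent for each visible pair, and let the others be silent. This changes neither $G$ nor $\kappa$, so we may assume $K\le2d^2$.

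Let $n_1$ be the length bound in the relevant part of Lemma 7.2 for $D=\Delta$, increased if necessary to $2d\log^3d$. Given any constant $c_1$, the constants in the table can be chosen so that $B\ge B_0$ implies

$$B\ge c_1\big(\kappa\rho\Delta n_1+K|E|+d^2\big)\log^2B.\tag{7}$$

For $0\le l\le\lceil\log\Delta\rceil$, put $D_l=\min\{2^l,\Delta\}$. Let $H_l$ be induced by the vertices of $G$-degree at most $D_l$, with isolated vertices removed. For the operator norm, use only the last level, which contains all edges of $G$. For the Frobenius norm, use all nonempty levels. Let $\lambda\le3\log d$ be the number of levels used, and set

$$n_l^*=\frac{B}{c_2\lambda\kappa\rho D_l\log d}.$$

Choose $c_2$ large, and then $c_1$ large. By (7), $n_l^*\ge n_1$. Taking copies of the schedule from Lemma 7.2 gives a schedule for $H_l$ of rate at most $\rho D_l$ and length $n_l\in[n_l^*/2,n_l^*]$. Lemma 7.3 applies to it.

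**Budget.** Run the procedure of Section 7 at each level used. In addition, for each visible pair, one agent sends the corresponding entry of $\widetilde{\mathbf C}$, rounded to a multiple of $1/B$. On $\mathcal G_m$ these entries are bounded by $d^2$.

The partial sums take at most $B/2$ bits by the choice of $c_2$. All other messages take $c(\lambda K|E|+d^2)\log B\le B/2$ bits by (7). Since $\lambda=O(\log(2\Delta))$, this also proves the claim about non-covering agents. If a value does not fit its code, the agent sends a default string.

The server reads each hidden entry from the first level used that contains it, and assembles a symmetric matrix. It outputs a nearest point of $\{\mathbf 0\preceq\mathbf M\preceq\mathbf I\}$ in the norm under consideration. This step at most doubles the error, and the final error never exceeds $\sqrt d$.

By (6), overflows contribute at most $c(1/m+\max_l1/n_l)^{1/2}$ to the expected error. This is dominated by the claimed bounds. It remains to analyze the matrix $\mathbf C^*$ assembled without length restrictions.

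**Operator norm.** Up to a rounding term of norm at most $d/B\le B^{-1/2}$,

$$\mathbf C^*-\mathbf C=(\widetilde{\mathbf C}-\mathbf C)-(\widetilde{\mathbf C}-\mathbf C)_G+(\widehat{\mathbf H}-\mathbf C_G).$$

Apply (1), Lemma 5.2 and Lemma 7.3 to the three terms. Since $\lambda=1$, the length $n$ satisfies $1/n\le c\kappa\rho\Delta\log d/B$. We obtain

$$\mathbb E\|\mathbf C^*-\mathbf C\|_{\mathsf{op}}\le c\sqrt{\frac{d+\Delta\log d}{m}}+c\,\Delta\log d\sqrt{\frac{\rho\kappa}{B}}.$$

**Frobenius norm.** A visible entry has mean squared error at most $c/m+c/B^2$. An edge $vw$ is read from a level with $D_l\le2(\deg v+\deg w)$. By Lemma 7.3, its mean squared error is at most

$$\frac cm+\frac{c\kappa\rho\,(\deg v+\deg w)\log^2d}{B}.$$

Since $\sum_{vw\in E}(\deg v+\deg w)=\Gamma^2$ and $B\ge d^2$, summing over the entries gives

$$\mathbb E\|\mathbf C^*-\mathbf C\|_{\mathsf F}^2\le\frac{cd^2}m+\frac{c\kappa\rho\,\Gamma^2\log^2d}{B}.$$

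Jensen's inequality completes the proof. ∎
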